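\documentclass[aps,prd,nofootinbib,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand\eps{\varepsilon}
\newcommand\DKL{D_{\textup{KL}}}
\newcommand\E{\mathbb{E}}
\newcommand\res{\operatorname{res}}
\newcommand\bp{\mathbf{p}}
\newcommand\bq{\mathbf{q}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\be{\mathbf{e}}
\newcommand\bI{\mathbf{I}}
\newcommand\bK{\mathbf{K}}
\newcommand\bP{\mathbf{P}}
\newcommand\bQ{\mathbf{Q}}
\newcommand\bT{\mathbf{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Low rank in the 1-norm suffices to compute the likelihood of large Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank tensor methods for large Markov chains control the Euclidean error and can produce negative entries. Statistical applications need positive vectors that are accurate in the Kullback-Leibler (KL) divergence. We show that such a vector can be computed whenever a signed low-rank approximation in the 1-norm exists. Consider any sparse chain on $\{0,1\}^d$ with mixing time $t$ whose stationary distribution is sufficiently close, in the 1-norm, to an unknown tensor train of rank $r$. From the transition probabilities alone, our algorithm computes a strictly positive, normalized vector with certified KL error $\eps$, in time $(drt/\eps)^{O(\log d)}$ and polynomial memory. The chain need not be reversible or have local interactions. The choice of norm is sharp: under a standard cryptographic assumption, the statement is false for every $\alpha$-norm with $\alpha>1$, including the Euclidean norm. Both results apply to Mutual Hazard Networks for cancer progression, where we obtain guarantees for likelihood evaluation, model selection and the reconstruction of tumor histories.
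\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation}
Markov chains with many interacting components arise in queueing theory, nonequilibrium physics and computational oncology~\cite{Kressner,Johnson,Schill}. They are usually easy to simulate. Comparing them with data is harder, because the Kullback-Leibler (KL) divergence
\begin{equation*}
\DKL(\bp\|\bq)=\sum_xp(x)\log\frac{p(x)}{q(x)}
\end{equation*}
of a data distribution $\bp$ from the model distribution $\bq$ requires individual entries of $\bq$. For $d$ binary components, these entries solve a linear system with $2^d$ unknowns, and most of them are too small to be estimated by counting simulated states.

A common remedy is to solve the system approximately in a low-rank format such as the tensor train (TT)~\cite{Oseledets,Georg}. The result may have negative entries, so that its logarithm does not exist. Pfahler et al.~\cite{Pfahler} introduced the shifted KL divergence for this situation, with the aim of fitting cancer progression models with hundreds of events. They proved that it approaches the KL divergence under Gaussian noise that is small compared with the entries of $\bq$. For large $d$, such a condition asks for exponentially small errors. This leaves open the question on which the approach rests: \emph{if $\bq$ has a good low-rank approximation, can its log-probabilities be computed?}

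We show that the answer is decided by the norm in which the approximation is good. For the 1-norm the answer is yes, in quasi-polynomial time, for the stationary distribution of every sparse, rapidly mixing chain (\cref{thm:main}). Only the existence of the approximation is assumed. It may have negative entries, and its error has to be only polynomially small, with a threshold that does not depend on the rank. For the Euclidean norm the answer is no, already for the models of Ref.~\cite{Pfahler}, unless every efficiently computable function can be inverted in quasi-polynomial time (\cref{thm:hard}). No treatment of the negative entries can change this.

\subsection{Related work}
Tensor solvers exist for transient, stationary and time-marginal distributions~\cite{Johnson,Kressner,Georg}. The method of Georg et al.~\cite{Georg} preserves normalization but gives up nonnegativity. Johnson et al.~\cite{Johnson} monitor a bound on the 1-norm error during the computation, without a guarantee that it stays small. Rank bounds are available for nearest-neighbor systems~\cite{Gelss}.

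The closest result in numerical analysis is due to Bachmayr and Schneider~\cite{Bachmayr}. They combine a contractive iteration with a nonexpansive truncation and bound the ranks of the iterates through the approximability of the solution. We adopt this strategy. Their analysis takes place in a Hilbert space, however, and passing from the Euclidean norm to the 1-norm can cost a factor of $2^{d/2}$. The same gap is met in the simulation of density matrices~\cite{Wei}.

Nonnegative formats avoid negative entries by construction~\cite{Glasser,Tang}, but they can be far less expressive. At a small constant 1-norm error, the uniform distribution on pairs of disjoint $\sqrt n$-subsets of an $n$-set has polynomial rank and nonnegative rank $2^{\Omega(\sqrt n)}$~\cite{Ambainis}. Our algorithm uses a nonlinear representation instead.

In learning theory, Liu and Moitra~\cite{Liu} learn any low-rank distribution in polynomial time from samples conditioned on arbitrary prefixes. We take from them the idea that the KL divergence can keep errors from compounding. Simulation of a chain provides only unconditional samples, and learning from these is as hard as learning noisy parities~\cite{Mossel}. Thus the transition probabilities have to be used as well.

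Our truncation is related to cross approximation~\cite{Cross}. Its analysis uses the energy argument behind weak regularity lemmas~\cite{Frieze,Trevisan}, and its recursion reuses subprograms as in Savitch's theorem~\cite{Savitch}. We know of no published algorithm with subexponential run time under the hypothesis of \cref{thm:main}.

\Cref{sec:theory} states the main theorem and its two ingredients. \Cref{sec:application} treats Mutual Hazard Networks and the impossibility result, and \cref{sec:outlook} discusses limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{Theory}\label{sec:theory}
\subsection{Sparse chains and low rank}
Let $d\ge2$. We write $\be_x$ for the unit vector of a state $x\in\{0,1\}^d$ and $\varnothing$ for the zero state. A \emph{sparse chain} has a transition matrix
\begin{equation}\label{eq:chain}
\bP=\gamma\,\be_\varnothing\mathbf 1^{\mathsf T}+(1-\gamma)\bK\,,\qquad0\le\gamma<1\,,
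\end{equation}
where $\bK$ is column-stochastic and each of its rows and columns has at most $m$ nonzero entries, which can be listed in time polynomial in $d$ and $m$. The first term is an optional restart. Each transition probability may depend on all $d$ components.

We assume that an integer bound $t$ on the mixing time is known, in the sense that
\begin{equation}\label{eq:mixing}
\|\bP^t\be_x-\bP^t\be_y\|_1\le1\quad\text{for all }x,y\,.
\end{equation}
There is then a unique stationary distribution $\bq$.

Let $\mathcal T$ be the dimension tree obtained by repeatedly halving the interval $\{1,\ldots,d\}$. Its depth is $\lceil\log_2d\rceil$. For a node $I$, let $\bq_I$ be the matricization of $\bq$ whose rows are indexed by the components in $I$. We measure the distance from rank $r$ by
\begin{equation*}
\delta_r(\bq)=\max_{I\in\mathcal T}\ \min_{\operatorname{rank}B\le r}\|\bq_I-B\|_1\,,
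\end{equation*}
where $B$ is a real matrix and the norm is taken entrywise.

This covers the usual formats. If $\bT$ is a tensor train with ranks at most $r$, then $\delta_{r^2}(\bq)\le\|\bq-\bT\|_1$, because an interval is separated from its complement by at most two bonds. For a hierarchical Tucker tensor~\cite{Grasedyck} on $\mathcal T$, the same holds with $r$ in place of $r^2$.

\subsection{Main result}
We represent a probability vector $\bw$ by a program that computes its conditional probabilities $w(x_k|x_{<k})$. With $d$ calls of this program one can evaluate an entry or draw a sample, also conditioned on a prefix.\footnote{We count arithmetic operations and evaluations of elementary functions. The only deeply nested computation, \cref{eq:cross}, is rounded to logarithmically many digits after each step, and the analysis includes this rounding.}

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and a randomized algorithm as follows. The input is a sparse chain, a bound $t$ satisfying \cref{eq:mixing}, a rank $r$, and $\eps,\beta\in(0,1)$. With $N=dmrt/(\eps\beta)$, the algorithm uses time $N^{O(\log d)}$ and memory $N^{O(1)}$. It either reports failure or returns a strictly positive probability vector $\bw$, whose program obeys the same time and memory bounds. With probability at least $1-\beta$, both of the following hold.
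\begin{enumerate}
\item[(1)] If a vector $\bw$ is returned, then
\begin{equation}\label{eq:goal}
\DKL(\bq\|\bw)\le\eps\quad\text{and}\quad\|\bq-\bw\|_1\le\eps\,.
\end{equation}
\item[(2)] A vector is returned if
\begin{equation}\label{eq:promise}
\delta_r(\bq)\le\frac{c\,\eps^3}{t^3d^6}\,.
\end{equation}
\end{enumerate}
\end{theorem}

Part (1) makes no assumption on the rank. One can therefore double $r$ until the algorithm succeeds.

It is important that $r$ does not appear on the right of \cref{eq:promise}. Suppose that $m$ and $t$ are polynomial in $d$ and that 1-norm error $\delta$ can be reached with TT ranks polynomial in $d/\delta$, of any fixed degree. Then \cref{eq:goal} is reached in time $(d/\eps)^{O(\log d)}$. Nothing is assumed about the ranks of $\bP$ or of the distributions that the chain passes through before it has mixed.

The algorithm alternates between a step that improves the current vector and a truncation that shortens its program.

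\subsection{The descent step}
Power iteration never increases $\DKL(\bq\|\bw)$, but a single step may gain nothing even when $\bw$ is far from $\bq$. We use a multiplicative update whose gain is controlled by the residual $\res(\bw)=\|\bP\bw-\bw\|_1$.

\begin{theorem}\label{thm:descent}
Let $b\ge2$, and let $\bw$ be a probability vector with entries at least $e^{-b}$. Define
\begin{equation*}
\rho(x)=\frac12+\frac{(\bP\bw)(x)}{2w(x)}\,,\qquad u(x)=\frac{w(x)\rho(x)^{1/b}}{Z}\,,
\end{equation*}
where $Z$ normalizes $\bu$. Then $\frac12\le\rho^{1/b}\le e$ and
\begin{equation*}
\DKL(\bq\|\bu)\le\DKL(\bq\|\bw)-\frac{\res(\bw)^2}{16b}\,.
\end{equation*}
\end{theorem}

The program of $\bu$ calls that of $\bw$ many times. Without truncation, the cost would grow exponentially with the number of iterations.

\subsection{The truncation step}
The gain in \cref{thm:descent} is small compared with the current error. A truncation that multiplies the error by a constant would therefore undo it. We need a truncation whose loss is additive, even though its input may be far from low rank.

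\begin{theorem}\label{thm:trunc}
Let $\bq$ and $\bu$ be probability vectors on $\{0,1\}^d$ with $\bu>0$. For $0<\eta\le1$, set
\begin{equation}\label{eq:LM}
L=\log(2+4d/\eta)\,,\qquad M=\lceil(6Ld^2r/\eta)^8\rceil\,.
\end{equation}
From at most $Md^2$ independent samples of $\bq$, and with $M^{O(\log d)}$ operations and calls to the program of $\bu$, one can construct a probability vector $\bw$ such that $w(x_k|x_{<k})\ge e^{-L}$ for all $k,x$ and
\begin{equation*}
\E\,\DKL(\bq\|\bw)\le\DKL(\bq\|\bu)+\eta+\tfrac32Ld^2\delta_r(\bq)\,.
\end{equation*}
The program of $\bw$ does not call that of $\bu$ and runs in time $M^{O(\log d)}$. Its construction and execution need memory $M^{O(1)}$.
\end{theorem}

The construction starts with a shift as in Ref.~\cite{Pfahler}. We apply it to the conditional probabilities, where it costs little and makes all logarithms bounded. These logarithms are then replaced by damped cross approximations, one for each node of $\mathcal T$. The entrywise error of a replacement can be large. Its weighted spectral norm is small, however, and so it almost cancels when summed against a distribution of low rank.

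\section{Application}\label{sec:application}
\subsection{Mutual Hazard Networks}
In a Mutual Hazard Network (MHN)~\cite{Schill}, the state $x$ records which of $d$ irreversible genetic events are present in a tumor. The tumor starts in $\varnothing$, and an absent event $i$ occurs at the rate
\begin{equation*}
\lambda_i(x)=\exp\Bigl(\theta_{ii}+\sum_{j\ne i}\theta_{ij}x_j\Bigr).
\end{equation*}
It is observed at an independent exponential time of mean one. If $\bQ$ is the generator, the observed state has the distribution
\begin{equation*}
\bq_\theta=(\bI-\bQ)^{-1}\be_\varnothing\,.
\end{equation*}
Besides tensor trains, sampling of event orders~\cite{Gotovos} and the fastMHN approximation~\cite{fastMHN} are used for large $d$.

Let $\Lambda\ge1$ bound the total rate of leaving any state. Following Ref.~\cite{Georg}, put $\bK=\bI+\bQ/\Lambda$ and $\gamma=1/(1+\Lambda)$ in \cref{eq:chain}. Then $\bP\bq=\bq$ is equivalent to $(\bI-\bQ)\bq=\be_\varnothing$ for a probability vector $\bq$. We can take $m=d+1$ and $t=\lceil1+\Lambda\rceil$, since $(1-\gamma)^t\le1/2$.

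Hence \cref{thm:main} applies to every MHN, with run time $(dr\Lambda/\eps)^{O(\log d)}$ for fixed $\beta$. The next theorem collects the statistical consequences. The \emph{history} of a tumor is the order in which its observed events occurred.

\begin{theorem}\label{thm:mhn}
Let $\bw_\theta$ be a positive probability vector that satisfies \cref{eq:goal} for $\bq=\bq_\theta$.
\begin{enumerate}
\item[(1)] If $\bp$ is the empirical distribution of patients drawn from a distribution bounded entrywise by $C\bq_\theta$, then
\begin{equation*}
\E\,|\DKL(\bp\|\bw_\theta)-\DKL(\bp\|\bq_\theta)|\le2C\eps\,.
\end{equation*}
\item[(2)] Suppose that such vectors are available for all $\theta$ in a finite set $\Theta$, and that $\bp$ comes from $n$ independent draws from $\bq_{\theta^*}$ with $\theta^*\in\Theta$. A minimizer $\hat\theta$ of $\DKL(\bp\|\bw_\theta)$ satisfies
\begin{equation*}
\E\,\|\bq_{\hat\theta}-\bq_{\theta^*}\|_1\le\eps+2\sqrt{\eps+\tfrac2n\log|\Theta|}\,.
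\end{equation*}
\item[(3)] Given $X\sim\bq_\theta$, one can sample a history for $X$ from at most $d^2$ entries of $\bw_\theta$. The joint law of state and history is within total variation distance $\Lambda\|\bq_\theta-\bw_\theta\|_1$ of the true one.
\end{enumerate}
\end{theorem}

In part (2), candidates on which the algorithm reports failure can be discarded. Only the true model needs to have low rank.

\subsection{Euclidean accuracy is not enough}
The evidence for low rank in MHNs is the decay of singular values~\cite{Georg}, which concerns the Euclidean norm. This type of approximability cannot replace \cref{eq:promise}.

We assume that there is a one-way function secure against quasi-polynomial time. This means a polynomial-time computable function $G$ such that no randomized algorithm with run time $\exp(\log^{O(1)}n)$ finds a preimage of $G(s)$, for uniform $s\in\{0,1\}^n$, with probability at least $1/2$ for all large $n$.

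\begin{theorem}\label{thm:hard}
Fix $\alpha>1$ and $C\ge1$. Under this assumption, no randomized algorithm solves the following problem with probability at least $0.9$. The input is an MHN with rate bound $\Lambda$, together with $r$ and $\eps$, such that some tensor train $\bT$ with ranks at most $r$ satisfies
\begin{equation}\label{eq:euclid}
\|\bq_\theta-\bT\|_\alpha\le\Bigl(\frac{\eps}{d\Lambda}\Bigr)^C\|\bq_\theta\|_\alpha\,.
\end{equation}
The output is a program for the entries of a real vector $\bw$ with $\|\bq_\theta-\bw\|_1\le\eps$. The algorithm and the program must run in time $\exp(\log^C(dr\Lambda/\eps))$ times a polynomial in the input length.
\end{theorem}

By Pinsker's inequality, the same holds if a small $\DKL(\bq_\theta\|\bw)$ is requested. The theorem places no restriction on the format of the output.

\section{Summary and Outlook}\label{sec:outlook}
For sparse, rapidly mixing chains, the existence of a signed low-rank approximation in the 1-norm is enough to compute a positive approximation with small KL error. Negative entries are therefore not an intrinsic obstacle to likelihood calculations. The Euclidean norm is one, since it can discard most of the probability mass at almost no cost.

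The result has three limitations. First, the run time is quasi-polynomial, and the exponents in \cref{eq:LM} are far too large for practical use. Second, the accuracy is an average under the model, and we make no claim about a prescribed state that is very atypical for it. Third, low rank remains a hypothesis. \Cref{thm:main,thm:hard} together show that, under the cryptographic assumption, it fails for some MHNs. It would be useful to measure $\delta_r$, in addition to singular values, for networks fitted to tumor data.

\appendix
\allowdisplaybreaks

\section{Proofs}\label{sec:proofs}
For probability vectors, write $A(\bv,\bw)=\sum_x\sqrt{v(x)w(x)}$. The Cauchy-Schwarz inequality, applied to the factors $\sqrt v-\sqrt w$ and $\sqrt v+\sqrt w$, gives
\begin{equation}\label{eq:hellinger}
\|\bv-\bw\|_1^2\le4(1-A^2)\le-8\log A\,.
\end{equation}

\subsection{Proof of \cref{thm:main}}
We use \cref{thm:descent,thm:trunc}, which are proved below. Set $\eta=(\eps/(c_0dt))^4$ with a large absolute constant $c_0$, and take $L$ and $M$ from \cref{eq:LM}. Put
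\begin{equation*}
b=dL\,,\quad\zeta=\frac{\eps}{2tb}\,,\quad J=\lceil d/\eta\rceil\,,\quad\delta=\delta_r(\bq)\,.
\end{equation*}
All iterates will have conditional probabilities at least $e^{-L}$, and hence entries at least $e^{-b}$.

\emph{Certificate.} By \cref{eq:mixing}, $\bP^t$ reduces the 1-norm of any vector with sum zero by at least a factor of two. Thus
\begin{align*}
\|\bw-\bq\|_1&\le\|\bw-\bP^t\bw\|_1+\|\bP^t(\bw-\bq)\|_1\\
&\le t\res(\bw)+\tfrac12\|\bw-\bq\|_1\,,
\end{align*}
so that $\|\bw-\bq\|_1\le2t\res(\bw)$. At a state with $q>w$,
\begin{equation*}
q\log\frac qw=(q-w)\log\frac qw+w\log\frac qw\le(b+1)(q-w)\,.
\end{equation*}
The other states contribute nonpositive terms, so $\DKL(\bq\|\bw)\le b\|\bq-\bw\|_1$. Consequently $\res(\bw)\le\zeta$ implies \cref{eq:goal}. Moreover,
\begin{equation*}
\res(\bw)=2\,\E_{X\sim\bw}\Bigl(1-\frac{(\bP\bw)(X)}{w(X)}\Bigr)_+
\end{equation*}
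is the mean of a bounded variable. By Hoeffding's inequality it can be estimated within $\zeta/4$ from polynomially many samples of $\bw$. We accept $\bw$ if the estimate is at most $3\zeta/4$.

\emph{One iteration.} Let $\bu$ be obtained from $\bw$ as in \cref{thm:descent}. For a prefix $h$, let $z(h)$ be the conditional mean of $\rho^{1/b}$ under $\bw$ given $h$. Then
\begin{equation}\label{eq:cond}
u(a|h)=\frac{w(a|h)z(ha)}{w(0|h)z(h0)+w(1|h)z(h1)}\,.
\end{equation}
Draw and store $n_0=\lceil(5d/\eta)^2\rceil$ independent seeds, each consisting of $d$ uniform random numbers. A seed completes any prefix $h$ to a sample of $w(\cdot|h)$. Let $\hat z(h)$ be the average of $\rho^{1/b}$ over these completions. Replacing $z$ by $\hat z$ in \cref{eq:cond} defines a positive probability vector $\hat\bu$. Its program is deterministic once the seeds are fixed and makes $N^{O(1)}$ calls to that of $\bw$.

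Since $\rho^{1/b}\in[\frac12,e]$, we have $\E|\hat z(h)-z(h)|\le5/(4\sqrt{n_0})$ for each $h$. The same bound holds for the denominator in \cref{eq:cond}. The logarithm is 2-Lipschitz on $[\frac12,e]$, so
\begin{equation*}
\E\,|\log\hat u(x)-\log u(x)|\le5d/\sqrt{n_0}\le\eta
\end{equation*}
for every $x$. The next iterate is obtained by applying \cref{thm:trunc} to $\hat\bu$, with fresh samples of $\bq$. For now we assume that these samples are exact.

\emph{Convergence.} Start from the uniform vector $\bw_0$, and let $D_j=\E\,\DKL(\bq\|\bw_j)$. Then $D_0\le d$ and
\begin{equation*}
0\le D_{j+1}\le D_j-\frac{\E\res(\bw_j)^2}{16b}+2\eta+\tfrac32Ld^2\delta\,.
\end{equation*}
Summing over $j<J$ and dividing by $J$ gives
\begin{equation*}
\E\min_{j<J}\res(\bw_j)^2\le16b\bigl(3\eta+\tfrac32Ld^2\delta\bigr).
\end{equation*}
By Markov's inequality, the probability that all $J$ residuals exceed $\zeta/2$ is at most
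\begin{equation*}
\frac{768\,t^2d^3L^3\eta}{\eps^2}+\frac{384\,t^2d^5L^4\delta}{\eps^2}\,.
\end{equation*}
Since $L=O(\log(c_0dt/\eps))$, both $L^3$ and $L^4$ are $O(c_0dt/\eps)$. The first term is therefore at most $1/4$ if $c_0$ is large enough. Under \cref{eq:promise}, the second is at most $1/4$ if $c$ is then chosen small enough.

We make $\lceil\log_2(3/\beta)\rceil$ independent runs and return an accepted iterate if there is one. Under \cref{eq:promise}, some iterate has residual at most $\zeta/2$, except with probability $\beta/3$. We use enough samples that all residual estimates are within $\zeta/4$, except with probability $\beta/3$. In that case every iterate with residual at most $\zeta/2$ is accepted, and every accepted iterate satisfies \cref{eq:goal}.

\emph{Samples and cost.} The total number $n_s$ of samples of $\bq$ is $N^{O(1)}$. We generate each by simulating $t\lceil\log_2(3n_s/\beta)\rceil$ steps of the chain. By \cref{eq:mixing}, they can all be coupled to exact samples, except with probability $\beta/3$. This proves (1) and (2). There are $N^{O(1)}$ iterations, $M=N^{O(1)}$, and no iterate calls its predecessor. The time and memory bounds follow from \cref{thm:trunc}.\qed

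\subsection{Proof of \cref{thm:descent}}
Let $\bv=\frac12(\bI+\bP)\bw$. Then $\rho=v/w\in[\frac12,e^b]$, which gives the bounds on $\rho^{1/b}$. The stochastic matrix $\frac12(\bI+\bP)$ fixes $\bq$, so the data-processing inequality yields $\DKL(\bq\|\bv)\le\DKL(\bq\|\bw)$. Hence
\begin{align*}
\DKL(\bq\|\bu)&=(1-\tfrac1b)\DKL(\bq\|\bw)\\
&\quad+\tfrac1b\DKL(\bq\|\bv)+\log Z\\
&\le\DKL(\bq\|\bw)+\log Z\,.
\end{align*}
Because $2/b\le1$, Jensen's inequality gives
\begin{equation*}
Z=\sum_xw(x)\bigl(\sqrt{\rho(x)}\bigr)^{2/b}\le A(\bv,\bw)^{2/b}\,.
\end{equation*}
By \cref{eq:hellinger}, $\log Z\le-\|\bv-\bw\|_1^2/(4b)$. Finally, $\|\bv-\bw\|_1=\res(\bw)/2$.\qed

\subsection{Proof of \cref{thm:trunc}}
We describe a prediction for one bit by its two logarithmic losses, divided by $L$. These lie in the convex set
\begin{equation*}
\mathcal C=\{v\in[0,1]^2:e^{-Lv^0}+e^{-Lv^1}\le1\}\,.
\end{equation*}
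Superscripts $0$ and $1$ denote components.

Let $\mu$ and $\nu$ be probability vectors on finite sets $\mathcal X$ and $\mathcal Y$. For a real function $R$ on $\mathcal X\times\mathcal Y$, let $\|R\|$ be the spectral norm of the matrix
\begin{equation*}
\tilde R(x,y)=\sqrt{\mu(x)}\,R(x,y)\sqrt{\nu(y)}\,.
\end{equation*}
The first lemma shows that errors that are small in this norm have little effect on expectations.

\begin{lemma}\label{lem:test}
Let $W\ge0$ have row sums at most $\mu$ and column sums at most $\nu$. If $\operatorname{rank}B\le r$ and $|R|\le1$ entrywise, then
\begin{equation*}
\Bigl|\sum_{x,y}W(x,y)R(x,y)\Bigr|\le2r\|R\|+3\|W-B\|_1\,.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\Delta=\|W-B\|_1$. Call a row $x$ bad if the corresponding row sum of $|W-B|$ exceeds $\mu(x)$, and define bad columns in the same way with $\nu$. The bad rows have $\mu$-mass at most $\Delta$, and therefore $W$-mass at most $\Delta$. The same holds for the bad columns.

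Let $B'$ be $B$ with all bad rows and columns set to zero. Then $\operatorname{rank}B'\le r$ and $\|W-B'\|_1\le3\Delta$. The row and column sums of $|B'|$ are at most $2\mu$ and $2\nu$. By the Cauchy-Schwarz inequality, for all $\phi$ and $\psi$,
\begin{equation*}
\Bigl|\sum_{x,y}B'\phi(x)\psi(y)\Bigr|^2\le4\sum_x\mu\phi^2\sum_y\nu\psi^2\,.
\end{equation*}
Thus the matrix $B'(x,y)/\sqrt{\mu(x)\nu(y)}$, with $0/0=0$, has spectral norm at most $2$ and nuclear norm at most $2r$. Pairing it with $\tilde R$ gives $|\sum B'R|\le2r\|R\|$.
\end{proof}

The second lemma provides a cross approximation with such an error for an arbitrary function.

\begin{lemma}\label{lem:cross}
Let $f:\mathcal X\times\mathcal Y\to\mathcal C$. Draw $x_1,\ldots,x_M\sim\mu$ and $y_1,\ldots,y_M\sim\nu$ independently. From the values $f(x_i,y_j)$ and one further random index, one can construct a program $F$ with $O(M^3)$ operations such that
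\begin{equation}\label{eq:form}
g(x,y)=F\bigl((f(x,y_j))_{j\le M},(f(x_i,y))_{i\le M}\bigr)
\end{equation}
takes values in $\mathcal C$ and
\begin{equation*}
\E\sum_{a=0,1}\|f^a-g^a\|\le3M^{-1/8}\,.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\tau=M^{-1/2}$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$, followed by rounding both components up to a dyadic grid of mesh at most $\tau^2/2$. Its values lie in $\mathcal C$, and
\begin{equation*}
|\Pi(v)-v'|^2\le|v-v'|^2+2\tau^2\quad\text{for }v'\in\mathcal C\,.
\end{equation*}
Only these two properties are used, and we count $\Pi$ as one operation.

Starting from $g_0=(1,1)$, write $R_j=f-g_j$ and set
\begin{align}
U_j(x,y)&=R_{j-1}(x,y_j)R_{j-1}(x_j,y_j)R_{j-1}(x_j,y)\,,\notag\\
g_j(x,y)&=\Pi\bigl(g_{j-1}(x,y)+\tau U_j(x,y)\bigr)\,,\label{eq:cross}
\end{align}
with componentwise products. All components of $R_j$ and $U_j$ lie in $[-1,1]$, so that pointwise
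\begin{equation*}
|R_j|^2\le|R_{j-1}|^2-2\tau\sum_aR_{j-1}^aU_j^a+4\tau^2\,.
\end{equation*}
Condition on the earlier draws and average over independent $x,x_j\sim\mu$ and $y,y_j\sim\nu$. With $R=R_{j-1}^a$, the average of $R_{j-1}^aU_j^a$ is $\operatorname{tr}[(\tilde R\tilde R^{\mathsf T})^2]\ge\|R\|^4$. Since $|R_0|^2\le2$, summation gives
\begin{equation*}
2\tau\sum_{j=0}^{M-1}\E\sum_a\|R_j^a\|^4\le2+4M\tau^2=6\,.
\end{equation*}
Let $g=g_j$ for an independent uniform $j\in\{0,\ldots,M-1\}$. Then $\E\sum_a\|f^a-g^a\|^4\le3M^{-1/2}$. H\"older's inequality gives the claimed bound, because $2^{3/4}3^{1/4}<3$.

To compute $g(x,y)$, run \cref{eq:cross} on the array with rows $x,x_1,\ldots,x_M$ and columns $y,y_1,\ldots,y_M$. The updates use residuals only in the sampled rows and columns, so the corner value $f(x,y)$ is not needed. This gives \cref{eq:form} and the operation count.
\end{proof}

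\emph{One conditional probability.} Fix $k$, let $V=\{1,\ldots,k-1\}$, and for $f:\{0,1\}^V\to\mathcal C$ define
\begin{equation*}
\ell_k(f)=\E_{X\sim\bq}\,f^{X_k}(X_V)\,.
\end{equation*}
Intersect the nodes of $\mathcal T$ with $V$ and remove empty and repeated sets. For $k\ge2$ this gives a binary tree on $V$ with $k-2$ inner nodes and depth at most $\lceil\log_2d\rceil$. For $k=1$, the function $f$ is a constant and is left unchanged.

For a node $I$, write the argument of $f$ as $(x,y)$, where $x$ contains the components in $I$ and $y$ those in $V\setminus I$. Let $\mu$ and $\nu$ be the two corresponding marginals of $\bq$. A \emph{cross step at $I$} replaces $f$ by the function $g$ of \cref{lem:cross}, using $2M$ fresh samples of $\bq$.

Let $W^a(x,y)$ be the probability under $\bq$ that $X_V=(x,y)$ and $X_k=a$. This matrix arises from the matricization of $\bq$ at a node of $\mathcal T$ by selecting and summing rows and columns. The same operations, applied to a best approximation of rank $r$, give matrices $B^a$ of rank at most $r$ with $\sum_a\|W^a-B^a\|_1\le\delta_r(\bq)$. The two lemmas now show that, for every $f$, a cross step satisfies
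\begin{equation}\label{eq:step}
\E\,\ell_k(g)\le\ell_k(f)+6rM^{-1/8}+3\delta_r(\bq)\,.
\end{equation}

\emph{Removing the calls to $f$.} We define a recursive operation $\mathsf S_I$. Applied to $f$, it produces points $x_1,\ldots,x_M\in\{0,1\}^I$ and a program $\Gamma_I$, which makes no calls to $f$, such that
\begin{equation}\label{eq:invariant}
(\mathsf S_If)(x,y)=\Gamma_I\bigl(x;(f(x_l,y))_{l\le M}\bigr)\,.
\end{equation}
At a leaf, $\mathsf S_I$ is the identity. The list of points contains $0$ and $1$, and $\Gamma_I$ selects the appropriate value.

At a node with children $I'$ and $I''$, first apply a cross step at $I$. Call the result $g$, and take its sampled rows as the points $x_l$. Then set
\begin{equation*}
\mathsf S_If=\mathsf S_{I''}(\mathsf S_{I'}g)\,.
\end{equation*}
To verify \cref{eq:invariant}, let $x_i'$ and $x_j''$ be the points produced by the two recursive calls. By induction, the value at $(x',x'',y)$ is
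\begin{equation*}
\Gamma_{I''}\Bigl(x'';\Bigl(\Gamma_{I'}\bigl(x';(g(x_i',x_j'',y))_i\bigr)\Bigr)_j\Bigr)\,.
\end{equation*}
By \cref{eq:form},
\begin{equation*}
g(x_i',x_j'',y)=F\bigl((f(x_i',x_j'',y_l))_l,(f(x_l,y))_l\bigr)\,.
\end{equation*}
The first argument of $F$ does not depend on $x'$, $x''$ or $y$. We compute these $M^3$ values once and store them. The second argument is the input allowed in \cref{eq:invariant}. This defines $\Gamma_I$.

At the root, $y$ is empty, so the values $f(x_l)$ can be stored too. Thus $\hat f=\mathsf S_Vf$ can be evaluated without $f$. As a function, it arises from $f$ by $k-2$ successive cross steps. Each uses samples that are independent of its input, so \cref{eq:step} applies to each of them conditionally on the earlier steps.

\emph{Cost.} Let $T_h$ bound the run time of $\Gamma_I$ at height $h$. Then $T_h\le(M+1)T_{h-1}+O(M^5)$, so all these times are bounded by some $T=M^{O(\log d)}$.

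During the construction, suppose that one value of the input at a node costs $\kappa$ operations. One value of $g$ then costs $\kappa'=2M\kappa+O(M^3)$, and one value of $\mathsf S_{I'}g$ costs at most $M\kappa'+T$. These two functions are the inputs at the children. Since the depth is $O(\log d)$, any input value costs $M^{O(\log d)}$ operations and calls to the original $f$. Each node requests $O(M^3)$ such values.

Each node stores $O(M^3)$ numbers, as its $M$ uses of $\Gamma_{I'}$ share one subprogram. Calls are nested to depth $O(\log d)$, and each needs polynomial workspace. The memory is therefore $M^{O(1)}$.

\emph{Assembly.} With the shift $s=\eta/(4d)$, define
\begin{equation*}
f_k^a(h)=-\frac1L\log\frac{u(a|h)+s}{1+2s}\,,\quad h\in\{0,1\}^{k-1}\,.
\end{equation*}
By the choice of $L$, this function takes values in $\mathcal C$. Construct $\hat f_k$ as above and put
\begin{equation*}
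w(a|h)=\frac{e^{-L\hat f_k^a(h)}}{e^{-L\hat f_k^0(h)}+e^{-L\hat f_k^1(h)}}\ge e^{-L\hat f_k^a(h)}\ge e^{-L}\,.
\end{equation*}
If $H(\bq)$ is the entropy of $\bq$, then
\begin{align*}
\DKL(\bq\|\bw)+H(\bq)&\le L\sum_k\ell_k(\hat f_k)\,,\\
L\sum_k\ell_k(f_k)&\le\DKL(\bq\|\bu)+H(\bq)+2ds\,.
\end{align*}
There are at most $d^2/2$ cross steps in total, and they use at most $Md^2$ samples. By \cref{eq:step}, the expected increase of the KL divergence is at most
\begin{equation*}
2ds+3Ld^2rM^{-1/8}+\tfrac32Ld^2\delta_r(\bq)\,.
\end{equation*}
Each of the first two terms is at most $\eta/2$.\qed

\subsection{Proof of \cref{thm:mhn}}
We omit the index $\theta$ in parts (1) and (3). For (1), the inequality $q\log(w/q)\le w-q$ gives
\begin{align*}
\sum_xq\,\Bigl|\log\frac qw\Bigr|&=\DKL(\bq\|\bw)+2\sum_{w>q}q\log\frac wq\\
&\le\DKL(\bq\|\bw)+\|\bq-\bw\|_1\le2\eps\,.
\end{align*}
The difference of the two divergences in (1) is $\sum_xp\log(q/w)$, and $\E\,p(x)\le Cq(x)$. This proves the claim.

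For (2), we use a standard argument of Barron and Cover~\cite{Barron}. Write $\bq^*=\bq_{\theta^*}$ and $A_\theta=A(\bq^*,\bw_\theta)$. For the patients $X_1,\ldots,X_n$, let
\begin{equation*}
S_\theta=\frac12\sum_{i=1}^n\log\frac{w_\theta(X_i)}{q^*(X_i)}\,.
\end{equation*}
Then $\E\sum_\theta A_\theta^{-n}e^{S_\theta}=|\Theta|$. Keeping only the term $\hat\theta$ and using Jensen's inequality yields
\begin{equation*}
\E\,[S_{\hat\theta}-n\log A_{\hat\theta}]\le\log|\Theta|\,.
\end{equation*}
By the definition of $\hat\theta$, we have $\E S_{\hat\theta}\ge\E S_{\theta^*}\ge-n\eps/2$. \Cref{eq:hellinger} then gives
\begin{equation*}
\E\,\|\bq^*-\bw_{\hat\theta}\|_1^2\le4\eps+\tfrac8n\log|\Theta|\,.
\end{equation*}
The claim follows from $\|\bw_{\hat\theta}-\bq_{\hat\theta}\|_1\le\eps$.

For (3), let $x^{-i}$ be the state $x$ with the present event $i$ removed. The expected time spent in a state $y$ before observation is $q(y)$. Hence the jump from $x^{-i}$ to $x$ occurs before observation with probability
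\begin{equation*}
a_i(x)=\lambda_i(x^{-i})q(x^{-i})\,,
\end{equation*}
and $x\ne\varnothing$ is visited with probability $\|a(x)\|_1$. By the Markov property, the true history is obtained from the observed state by repeatedly removing an event $i$ with probability proportional to $a_i(x)$.

We do the same with $a_i'(x)=\lambda_i(x^{-i})w(x^{-i})$. At the state $x$, the two choices can be coupled so that they differ with probability at most $\|a(x)-a'(x)\|_1/\|a(x)\|_1$. Weighting by the probabilities of the visits, the histories differ with probability at most
\begin{equation*}
\sum_{x\ne\varnothing}\|a(x)-a'(x)\|_1\le\Lambda\|\bq-\bw\|_1\,.
\end{equation*}
This argument holds for any $\bw\ge0$ if an arbitrary choice is made when $a'(x)=0$.\qed

\subsection{Proof of \cref{thm:hard}}
We construct an MHN that evaluates $G$ on a random input and then erases everything except the output. Reconstructing a history inverts $G$. Additional independent events ensure \cref{eq:euclid}.

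\emph{The network.} Take a polynomial-size circuit for $G$ on $n$ bits, with gates of fan-in two. By adding dummy gates, we arrange that every wire has a directed path to one last wire $v_*$. There are events $(v,0)$ and $(v,1)$ for each wire $v$, four events $(v,a,a')$ for each gate $v$, and one erasing event $E$. Call these the circuit events, and let $d_0$ be their number. We add $d_0$ pairs of noise events and set
\begin{equation*}
d=3d_0\,,\quad R=100d\,,\quad\Omega=10^4d^2\,.
\end{equation*}

A circuit event has the rate $R\,\Omega^{j}$, with the following exponent $j$ while $E$ is absent. Here $v'$ and $v''$ are the input wires of the gate $v$, and $G_v$ is its Boolean function.
\begin{align*}
(v,a),\ v\text{ an input}:&\quad-x_{(v,1-a)}\,,\\
(v,a,a'):&\quad x_{(v',a)}+x_{(v'',a')}-2\,,\\
(v,a''),\ v\text{ a gate}:&\quad\sum_{G_v(a,a')=a''}x_{(v,a,a')}-1\,,\\
E:&\quad x_{(v_*,0)}+x_{(v_*,1)}-1\,.
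\end{align*}
The presence of $E$ lowers the exponent by $4$ for the two events $(v,0),(v,1)$ of each output wire and raises it by $2$ for all other circuit events. The exponents are affine in $x$, as required for an MHN. They never exceed $5$, so the total rate of the circuit events is at most $\Lambda_0=dR\,\Omega^5$.

A noise event has the rate $\Lambda_0$ if its partner is absent and $2^{-d}/d$ otherwise. Thus $\Lambda=d\Lambda_0$ is a rate bound, and it is polynomial in $n$. All factors $e^{\theta_{ij}}$ are rational numbers of polynomial length.

\emph{The typical run.} Call a transition slow if its rate is at most $R/\Omega$. For large $n$, these are the circuit transitions with negative exponent and the transitions that complete a noise pair.

Delete all slow transitions. Each input wire and each noise pair then receives an independent uniform value, and the gates are evaluated correctly. The event $E$ occurs only after all wires have values. From then on the output wires are frozen, and all other circuit events occur. The process is absorbed in an explicit state $x(y,\sigma)$, which records only the output $y=G(s)$ and the noise values $\sigma$. The input $s$ can be read from the history, by noting which event of each input wire came first.

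This run has at most $d$ jumps, each with rate at least $R$. It is therefore interrupted by the observation with probability at most $d/R=0.01$. In the actual MHN, a slow transition precedes the observation with probability at most $dR/\Omega=0.01$. So the observed state and its history are within total variation distance $0.02$ of those of the complete run without slow transitions.

\emph{Low rank in the $\alpha$-norm.} Let $1\le j\le d_0/2$, and let $\bT$ be the restriction of $\bq_\theta$ to the states with at most $2j$ events. It has at most $r=(d+1)^{2j}$ nonzero entries, so its TT ranks are at most $r$. Every remaining state belongs to one of three classes.

In the first class, at least $j$ noise pairs have exactly one member present. Swapping the members of a pair is a symmetry of the MHN, so each such state has probability at most $2^{-j}$. This class contributes at most $2^{-j(1-1/\alpha)}$ to the $\alpha$-norm.

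In the second class, some noise pair is complete. Its total probability is at most $2^{-d}$.

In the third class, fewer than $j$ noise events are present. At least $j$ of the first $2j$ jumps were then circuit events, and they occurred while the total noise rate was at least $2(d_0-j)\Lambda_0\ge d_0\Lambda_0$. Each such jump has conditional probability at most $1/d_0$. For $d_0\ge8$, this class has probability at most $\binom{2j}{j}d_0^{-j}\le2^{-j}$.

Altogether,
\begin{equation*}
\|\bq_\theta-\bT\|_\alpha\le3\cdot2^{-j(1-1/\alpha)}\,,
\end{equation*}
while $\|\bq_\theta\|_\alpha\ge q_\theta(\varnothing)\ge1/(1+\Lambda)$. Choose $\eps=0.01/\Lambda$. For large $n$, \cref{eq:euclid} then holds with some $j=O(\log n)$, so that $r=\exp(O(\log^2n))$.

\emph{Inversion.} Suppose that an algorithm as in the theorem exists, and run it on this instance. It takes quasi-polynomial time in $n$. Assume that it succeeds, and replace $\bw$ by its positive part, which does not increase the error.

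Given $y=G(s)$ with uniform $s$, draw a uniform $\sigma$ and apply the history sampler of \cref{thm:mhn} to $x(y,\sigma)$. The law of this state is within $0.02$ of $\bq_\theta$. On a state drawn from $\bq_\theta$, the sampler has error at most $\Lambda\eps=0.01$. The true joint law is in turn within $0.02$ of that of the complete run. Hence, with probability at least $0.95$, the sampled history contains a preimage of $y$. The overall success probability is at least $0.9\cdot0.95>1/2$, which contradicts the assumption on $G$.\qed

\end{document}
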